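\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{{\rm T}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A randomized variable metric method with $\tO(n^4\delta^{-1}\eps^{-1})$ complexity for Goldstein stationarity of Lipschitz functions on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized variable metric method with restricted memory is presented for finding a Goldstein $(\delta,\eps)$-stationary point of a locally Lipschitz function on an $n$-dimensional Riemannian manifold. Stationarity is measured through the pullback by an arbitrary retraction. It is assumed only that the initial optimality gap is at most $\Delta$ and that the pullbacks at points of the initial sublevel set are $L$-Lipschitz on balls of radius $\delta$. The method uses exact function values and rank-one matrix updates. With high probability it succeeds after $\tO(n^4(1+\Delta/(\delta\eps)))$ evaluations, where $L$ enters only through logarithms. The earlier bounds for general Lipschitz functions are $\tO(\Delta L^2/(\delta\eps^3))$ and $\tO(n\Delta L/(\delta\eps^2))$, even in $\R^n$ and with gradients. A modification also returns an aggregate subgradient of norm less than $\eps$, using $\tO(n^5(1+\Delta/(\delta\eps))+n^2L/\eps)$ values and gradients. Finally, it is proved that in $\R^n$ with $n\ge4$, and for $L$ at least a constant multiple of $\Delta/\delta$, every randomized method with a local oracle needs $\Omega(\Delta/(\delta\eps))$ calls. The exponent of $\Delta/(\delta\eps)$ is thus optimal in each fixed dimension $n\ge 4$ among bounds polylogarithmic in $L$.
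\end{abstract}

\section{Introduction}\label{sec1}

The subject of this paper is the problem
\[
\min f(x),\quad {\rm s.t.}\quad x\in\M,
\]
in which $\M$ is a Riemannian manifold of dimension $n$ and $f:\M\to\R$ is locally Lipschitz continuous. No convexity, semismoothness or composite structure is assumed.

Several methods for this problem are known to converge asymptotically, among them the $\eps$-subgradient method \cite{GH}, gradient sampling \cite{HU} and the proximal bundle method \cite{HNP}. Tang et al.\ \cite{TXHJ} extended the variable metric bundle methods of Luk\v san and Vl\v cek \cite{LV,VL} to manifolds. Their method replaces the bundle by one aggregate subgradient and one quasi-Newton operator, and converges for semismooth objectives. Their experiments show that updating the operator saves many function evaluations, but their analysis gives no rate. This raises the question of how much a variable metric can provably save on a general Lipschitz function.

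The standard target for such a question is a $(\delta,\eps)$-stationary point in the sense of Goldstein \cite{Gol}: some convex combination of subgradients taken within distance $\delta$ has norm at most $\eps$. Let $\Delta$ bound the initial optimality gap, let $L$ be the Lipschitz constant, and let $\tO$ hide logarithmic factors. In $\R^n$, Zhang et al.\ \cite{ZLJSJ} obtained the randomized bound $\tO(\Delta L^2/(\delta\eps^3))$. It was later established for a standard gradient oracle \cite{DDLPY,TZS} and for stochastic gradients \cite{CMO}. Davis et al.\ \cite{DDLPY} used cutting planes to obtain $\tO(n\Delta L/(\delta\eps^2))$, and they reached $\tO(n\Delta/(\delta\eps))$ under the additional assumption of weak convexity. With function values alone, Kornowski and Shamir \cite{KS} proved $O(n\Delta L^2/(\delta\eps^3))$. On manifolds, Sahinoglu et al.\ \cite{SSS} obtained the order $\delta^{-1}\eps^{-3}$ with stochastic gradients, and D\'iaz et al.\ \cite{DGM} gave rates for a bundle method with bounded memory on geodesically convex functions. To our knowledge, no bound polynomial in $n$ and of order $\delta^{-1}\eps^{-1}$ has been available for all Lipschitz functions, even in $\R^n$.

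We show that a variable metric attains this order. The contributions are the following.
\begin{itemize}
\item We give a randomized method with serious and null steps that stores one vector and one matrix besides the current iterate. Suppose that the pullbacks of $f$ are $L$-Lipschitz on balls of radius $\delta$. At a point that is not $(\delta,\eps)$-stationary, $O(n^4\ln^5(2nL/\eps))$ null steps produce a decrease of $\delta\eps/4$ with probability at least $1/2$. Hence
\[
\tO\bigl(n^4(1+\Delta/(\delta\eps))\bigr)
\]
function values suffice with high probability (Theorem \ref{thm:main}). The dependence on $\delta$, $\eps$ and $L$ known for weakly convex functions therefore holds, up to logarithms, for all Lipschitz functions.

\item We give a modification that ends, as a bundle method does, with a short aggregate subgradient. The gradients are evaluated only at the last iterate, so the factor $L/\eps$ of \cite{DDLPY} becomes an additive term. The total is $\tO(n^5(1+\Delta/(\delta\eps))+n^2L/\eps)$ calls (Theorem \ref{thm:cert}).

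\item We prove that $\Omega(\Delta/(\delta\eps))$ calls to any local oracle are necessary in $\R^n$, $n\ge4$, when $L$ is at least a constant multiple of $\Delta/\delta$ (Theorem \ref{thm:lower}). The smooth lower bounds of \cite{CDHS} give this order only in a dimension that grows polynomially with $\Delta/(\delta\eps)$.
\end{itemize}

For $\delta=\eps$ and fixed $n$, $L$ and $\Delta$, the complexity drops from $\eps^{-3}$ to $\eps^{-2}$. In general, the new bound is the smallest of those above once $L/\eps$ exceeds $n^3$, up to constant and logarithmic factors. The method keeps the serious and null steps and the restricted memory of \cite{TXHJ}, but its matrix update is not a secant update. No rate is claimed for the algorithm of \cite{TXHJ} itself.

Several ingredients come from elsewhere. Enlarging a Gaussian distribution while keeping its acceptance probability high goes back to Kjellstr\"om and Tax\'en \cite{KT}. Our matrix update is a natural gradient step of the kind used in evolution strategies \cite{NES,AH}. The shrinking of the covariance that accompanies each move of the mean is borrowed from stochastic localization \cite{Eld}. The closest complexity result in technique is that of Lee and Valiant \cite{LeeV}, who minimize star-convex functions by differentiating a Gaussian average of a truncated objective with respect to its mean and width. The lower bound adapts the random paths and the adversary argument of \cite{Aar,Zha}; see \cite{Vav,BM} for smooth continuous versions. The main new step here is a potential function showing that the metric must stretch along every direction of uniform descent.

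Section \ref{sec2} collects preliminaries. Section \ref{sec3} states the method and analyzes its null steps, and Section \ref{sec4} gives the global complexity. The modification is treated in Section \ref{sec5} and the lower bound in Section \ref{sec6}. Section \ref{sec7} concludes.

\section{Preliminaries}\label{sec2}

We first explain where existing methods lose powers of $L/\eps$, and then fix notation.

\subsection{Outline of serious and null steps in $\R^n$}

Suppose that $x$ is not $(\delta,\eps)$-stationary. Then there is a unit vector $e$ along which $f$ decreases at rate $\eps$ throughout the ball of radius $\delta$ about $x$. Call a step \emph{serious} if it decreases $f$ by at least $\delta\eps/4$. There are at most $4\Delta/(\delta\eps)$ serious steps, so the complexity is governed by the unsuccessful trials, or \emph{null steps}, between them.

When a trial direction fails, a bundle method searches the failed segment for a subgradient that excludes this direction. For a general Lipschitz function, such subgradients may occupy a fraction of the segment of order $\eps/L$. In \cite{VL,TXHJ}, semismoothness makes the search finite without bounding its length. In the cutting-plane method of \cite{DDLPY}, it is done by sampling about $L/\eps$ points.

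We avoid this search. A sublevel set of $f$ may be thin and irregular, but locally it is mapped into itself by translation along $e$. We fit a Gaussian distribution into it and enlarge the distribution as far as possible. In the direction $e$ the set can obstruct the distribution from one side only, and such an obstruction moves the mean forward. The distribution therefore keeps growing along $e$ until a sample gives a serious step.

\subsection{Notation and basic results}

Let $R$ be a smooth retraction on $\M$ \cite{AMS}, and let $\hat f_x=f\circ R_x:T_x\M\to\R$ be the pullback at $x$. The Clarke subdifferential is denoted by $\partial$. We recall from \cite[Ch.~2]{Cla} that it is upper semicontinuous with compact convex values and contains the gradient wherever the latter exists. It equals the convex hull of the limits of gradients taken outside any given null set.

\begin{definition}\label{def:stat}
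For $\delta>0$, set
\[
\partial_\delta f(x)={\rm conv}\bigcup_{\|\xi\|\le\delta}\partial\hat f_x(\xi)\subseteq T_x\M .
\]
The point $x$ is \emph{$(\delta,\eps)$-stationary} if $\partial_\delta f(x)$ contains a vector of norm at most $\eps$.
\end{definition}

For $\M=\R^n$ and $R_x(\xi)=x+\xi$, this is Goldstein's definition. The version based on a vector transport is discussed in Remark \ref{rem:transport}.

\begin{lemma}\label{lem:dir}
If $x$ is not $(\delta,\eps)$-stationary, there is a unit vector $e$ with $\ip ge<-\eps$ for all $g\in\partial_\delta f(x)$.
\end{lemma}
\begin{proof}
Let $\bar g$ be the shortest element of the compact convex set $\partial_\delta f(x)$. Then $\|\bar g\|>\eps$ and $\ip g{\bar g}\ge\|\bar g\|^2$ on this set. Take $e=-\bar g/\|\bar g\|$.
\end{proof}

For matrices, $\ip\cdot\cdot$ and $\|\cdot\|_F$ are the Frobenius inner product and norm. The symbols $z,z'$ denote independent standard Gaussian vectors in $\R^n$. We write $\Pi(t)=\min\{1,\max\{0,t\}\}$, and $\one$ denotes an indicator function.

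\begin{lemma}\label{lem:OU}
Let $W:\R^n\to\R$ be bounded and measurable, let $\mu\in(0,1)$, and put $UW(y)=\E\,W(\mu y+\sqrt{1-\mu^2}\,z')$. Then
\[
\E\bigl[(1+W(z)-W(-z))\,UW(z)\bigr]\ge\E\, W(z)+2\mu\,\|\E[W(z)z]\|^2 .
\]
\end{lemma}
\begin{proof}
Let $W=\sum_{k\ge0}W_k$ be the orthogonal expansion of $W$ into Hermite components of degree $k$. One has $UW_k=\mu^kW_k$ and $W_k(-z)=(-1)^kW_k(z)$; see \cite[Sec.~11.2]{OD}. The left side therefore equals $\E W+2\sum_{k\ \rm odd}\mu^k\,\E W_k^2$. Keep only the term $k=1$, for which $\E W_1^2=\|\E[W(z)z]\|^2$.
\end{proof}

\section{Restricted memory Riemannian variable metric method}\label{sec3}

Fix a starting point $x_1$ and tolerances $\delta,\eps>0$. Two assumptions are used.

\begin{assumption}\label{as1}
For every $x$ with $f(x)\le f(x_1)$, the pullback $\hat f_x$ is $L$-Lipschitz on $\{\xi:\|\xi\|\le\delta\}$, and the bound $L$ is known.
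\end{assumption}

\begin{assumption}\label{as2}
$f(x_1)-\inf f\le\Delta<\infty$.
\end{assumption}

Finite $L$ and $\Delta$ exist whenever the initial sublevel set is compact, as it is in \cite{TXHJ}.

\subsection{Algorithm description}

The parameters are
\begin{equation}\label{par}
\begin{gathered}
\kappa=\max\{1,L/\eps\},\qquad \rho=\frac1{64\kappa\sqrt n},\qquad \Lambda=\ln\frac{128}{\rho^2}=\ln(2^{19}n\kappa^2),\\
\beta=\frac1{10\Lambda},\qquad \alpha=\frac\beta n,\qquad \mu=\frac{\alpha^2}4,\qquad \eta=\alpha^3,\qquad J=\Bigl\lceil\frac4{\beta\alpha^4}\Bigr\rceil .
\end{gathered}
\end{equation}
Thus $\Lambda>13$, $\alpha\le\beta<1/130$ and $J=O(n^4\Lambda^5)$.

At the current iterate $x$, called the \emph{stability center}, we identify $T_x\M$ with $\R^n$ by an orthonormal basis and set
\[
\varphi(u)=\frac{f(R_x(\delta u))-f(x)}{\delta\eps},\qquad \|u\|\le1 .
\]
This function is $\kappa$-Lipschitz, $\varphi(0)=0$, and $\nabla\varphi(u)=\nabla\hat f_x(\delta u)/\eps$ wherever either gradient exists. Procedure \ref{proc} searches for a point of
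\[
S=\{u:\|u\|<1,\ \varphi(u)\le-1/4\}
\]
by sampling from a Gaussian distribution with mean $m$ and covariance $H=AA^\T$. Algorithm \ref{alg} repeats the procedure, with fresh random numbers at each call.

{\floatname{algorithm}{Procedure}
\begin{algorithm}[ht]
\caption{Null steps at the stability center $x$}\label{proc}
\begin{algorithmic}[1]
\State Set $m=0$ and $A=\rho I$.
\For{$j=0,\dots,J-1$}
\State Draw $z\sim N(0,I)$ and $\zeta$ uniform on $[0,1]$. Set $s=Az$ and $u=m+s$.
\State If $\|u\|<1$, evaluate $\varphi(u)$. If $u\in S$, return $R_x(\delta u)$. \Comment{Serious step}
\State Set $v=0$ if $\|u\|<1$ and $4\varphi(u)+2\|u\|\le\zeta$. Otherwise set $v=1$.
\If{a fair coin shows heads}
\State Set $m=m+\mu(1-2v)s$ and $A=\sqrt{1-\mu^2}\,A$. \Comment{Mean update}
\Else
\State Set $X=\eta\,\bigl(v(zz^\T-I)-2\alpha I\bigr)$ and $A=A(I+X)^{-1/2}$. \Comment{Metric update}
\EndIf
\EndFor
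\State Report failure.
\end{algorithmic}
\end{algorithm}}

\setcounter{algorithm}{0}
\begin{algorithm}[ht]
\caption{Randomized Riemannian variable metric method}\label{alg}
\begin{algorithmic}[1]
\Require $x_1\in\M$; tolerances $\delta,\eps>0$; bound $L$; failure probability $\omega\in(0,1)$.
\For{$k=1,2,\dots$}
\State Set $K_k=\lceil\log_2((k+1)^2/\omega)\rceil$.
\State Call Procedure \ref{proc} at $x_k$ until it returns a point, but at most $K_k$ times.
\State If a point was returned, call it $x_{k+1}$. Otherwise stop and output $x_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:alg}
We comment on the individual steps.
\begin{itemize}
\item[(a)] A trial point is accepted if $v=0$ and rejected if $v=1$. The term $2\|u\|$ plays the role of a locality measure. The mean moves toward accepted points and away from rejected ones.
\item[(b)] All eigenvalues of $X$ are at least $-\eta(1+2\alpha)\ge-1/2$, so $H$ stays positive-definite. With $c=1-\eta v-2\alpha\eta$, the metric update is the scaled symmetric rank-one formula
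\[
H^+=\frac1c\Bigl(H-\frac{\eta v\,ss^\T}{c+\eta v\|z\|^2}\Bigr).
\]
The matrix $(I+X)^{-1/2}$ is also a multiple of $I$ plus a rank-one term. An iteration thus takes $O(n^2)$ operations, and at most one retraction and one function value.
\item[(c)] The procedure works in a single tangent space. It needs no vector transport, inverse retraction or injectivity radius.
\end{itemize}
\end{remark}

\subsection{Analysis of the null-step procedure}

In this subsection Assumption \ref{as1} holds, $x$ is a fixed point with $f(x)\le f(x_1)$, and $e\in\R^n$ is a fixed unit vector. The points at which descent along $e$ is insufficient form the set
\[
Z_e=\{u:\|u\|<1,\ \nabla\varphi(u)\text{ exists and }\ip{\nabla\varphi(u)}e>-1/2\}.
\]
This set is empty for the vector of Lemma \ref{lem:dir}. General $e$ will be needed in Section \ref{sec5}. Define
\[
w(u)=\begin{cases}\Pi\bigl(1-4\max\{\varphi(u),-\tfrac14\}-2\|u\|\bigr),&\|u\|<1,\\ 0,&\|u\|\ge1.\end{cases}
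\]
For $u\notin S$, the number $w(u)$ is exactly the probability that the trial point $u$ is accepted.

\begin{lemma}\label{lem:w}
The function $w$ is $6\kappa$-Lipschitz on $\R^n$, $w(0)=1$, and almost everywhere
\[
\ip{\nabla w}e\ge-2\,\one_S-6\kappa\,\one_{Z_e}.
\]
\end{lemma}
\begin{proof}
The first formula in the definition is $(4\kappa+2)$-Lipschitz on the closed unit ball and vanishes on the unit sphere. This gives the Lipschitz bound, and with it the inequality on $Z_e$. The gradient of a Lipschitz function vanishes almost everywhere on each level set. Hence, at almost every $u$, either $\nabla w(u)=0$, or $\|u\|<1$ and
\[
\nabla w(u)=-4\,\one_{u\notin S}\,\nabla\varphi(u)-2u/\|u\| .
\]
In the latter case, $\ip{\nabla w(u)}e$ is at least $-2$ on $S$, and at least $2-2=0$ outside $S\cup Z_e$.
\end{proof}

To a state $(m,A)$ we attach the quantities
\begin{gather*}
W(z)=w(m+Az),\qquad G=\E\,W(z),\qquad B=\E[W(z)(zz^\T-I)],\\
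\hat e=\frac{A^{-1}e}{\|A^{-1}e\|},\qquad a=\E[W(z)\ip z{\hat e}],\qquad b=\hat e^\T B\hat e,\\
p=\Pb(m+Az\in S),\qquad q=\Pb(m+Az\in Z_e).
\end{gather*}
Here $a$ and $b$ are the first and second derivatives of $G$ when $m$ moves along $A\hat e$, which is a positive multiple of $e$. The next lemma expresses that an obstruction along $e$ is one-sided: unless $p$ or $q$ is large, negative curvature forces a comparable slope.

\begin{lemma}\label{lem:oneside}
Let $r=2\sqrt\Lambda$. If $\lambda_{\max}(H)\le64$, then
\[
b\ge-r|a|-\frac\alpha4-\min\{1,\ r(32p+96\kappa q)\}.
\]
\end{lemma}
\begin{proof}
Put $z_1=\ip z{\hat e}$ and $h(z)=\ip{\nabla W(z)}{\hat e}$. Gaussian integration by parts gives $a=\E\, h$ and $b=\E[hz_1]$. We have $A\hat e=\lambda e$ with $\lambda=(e^\T H^{-1}e)^{-1/2}\le8$. By Lemma \ref{lem:w},
\[
\E|h|=a+2\,\E\max\{-h,0\}\le a+32p+96\kappa q .
\]
A line meets the support of $w$ within a segment of length at most $2$. The total variation of $w$ on any line is therefore at most $12\kappa$. Equivalently, the integral of $|h|$ over almost every line parallel to $\hat e$ is at most $12\kappa$. Since $te^{-t^2/2}$ decreases for $t\ge1$, integrating first along these lines yields
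\[
\E\bigl[|hz_1|\,\one_{|z_1|>r}\bigr]\le12\kappa\,\frac{r\exp(-r^2/2)}{\sqrt{2\pi}}\le10\kappa\sqrt\Lambda\,\exp(-2\Lambda)\le\frac\alpha4 .
\]
The last inequality reads $400n\kappa\Lambda^{3/2}\le\exp(2\Lambda)$. It holds because $\exp(\Lambda)$ exceeds both $400n\kappa$ and $\Lambda^{3/2}$. Hence $|b|\le r\,\E|h|+\alpha/4$. In addition, $b=\E[W(z)(z_1^2-1)]\ge-1$. These two bounds give the claim.
\end{proof}

The progress of the procedure is measured by the potential
\begin{equation}\label{pot}
V=G+\alpha\ln\det(H/\rho^2)-\beta\ln(\rho^2e^\T H^{-1}e).
\end{equation}
Its three terms reward acceptance, volume and extent along $e$. The procedure does not know the last term.

\begin{lemma}\label{lem:drift}
Let $\lambda_{\max}(H)\le64$. Let $V^+$ be the potential after one update of Procedure \ref{proc}, in which $v\in\{0,1\}$ is drawn with $\Pb(v=0\mid z)=W(z)$. Then
\begin{equation}\label{drift}
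\E V^+-V\ge\frac{\beta\alpha^4}2-\frac{\beta\eta}2\min\{1,\ r(32p+96\kappa q)\}.
\end{equation}
\end{lemma}
\begin{proof}
The two updates are treated separately.

\textbf{Case 1: mean update.} The vector $y=(1-2v)z$ has density $1+W(y)-W(-y)$ with respect to the standard Gaussian measure. The new value of $G$ is $UW(y)$, so Lemma \ref{lem:OU} gives $\E G^+\ge G+2\mu a^2$. The other two terms of \eqref{pot} change by $(n\alpha+\beta)\ln(1-\mu^2)\ge-4\beta\mu^2$. Therefore
\begin{equation}\label{case1}
\E V^+-V\ge2\mu a^2-\tfrac14\beta\alpha^4 .
\end{equation}

\textbf{Case 2: metric update.} In the coordinates $y=A^{-1}(u-m)$, the new distribution is $N(0,(I+X)^{-1})$. Its density with respect to the standard Gaussian measure is
\[
\exp\bigl(\tfrac12\ln\det(I+X)-\tfrac12y^\T Xy\bigr).
\]
Using $\exp(t)\ge1+t$, $W\ge0$ and $\E[W(z)zz^\T]=B+GI$, we obtain
\[
G^+-G\ge\tfrac12G\,\bigl(\ln\det(I+X)-{\rm tr}\,X\bigr)-\tfrac12\ip XB\ge-\tfrac12\|X\|_F^2-\tfrac12\ip XB .
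\]
The second step uses $0\le G\le1$ and $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$. The other two terms of \eqref{pot} change by
\[
-\alpha\ln\det(I+X)-\beta\ln(1+\hat e^\T X\hat e)\ge-\alpha\,{\rm tr}\,X-\beta\,\hat e^\T X\hat e .
\]
Consequently,
\[
V^+-V\ge-\tfrac12\ip X{B+2\alpha I}-\beta\,\hat e^\T X\hat e-\tfrac12\|X\|_F^2 .
\]
Since $\E[v\mid z]=1-W(z)$, we have $\E X=-\eta(B+2\alpha I)$. The first term on the right thus has nonnegative expectation, and the second has expectation $\beta\eta(b+2\alpha)$. From $\E\|zz^\T-I\|_F^2=n^2+n$ we get
\[
\tfrac12\E\|X\|_F^2\le\eta^2(n^2+n+4\alpha^2n)\le3\eta^2n^2=3\beta^2\alpha^4\le\tfrac14\beta\alpha^4 .
\]
It follows that
\begin{equation}\label{case2}
\E V^+-V\ge\beta\eta b+\tfrac74\beta\alpha^4 .
\end{equation}

Now average \eqref{case1} and \eqref{case2}, and bound $b$ by Lemma \ref{lem:oneside}. The term involving $|a|$ is paid for by the gain of the mean update, because
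\[
\beta\eta r|a|\le2\mu a^2+\frac{(\beta\eta r)^2}{8\mu}=2\mu a^2+\tfrac15\beta\alpha^4 .
\]
The remaining multiples of $\beta\alpha^4$ add up to $\frac12(\frac74-\frac14-\frac14-\frac15)\ge\frac12$, which proves \eqref{drift}.
\end{proof}

To cover Section \ref{sec5} at the same time, imagine that each iteration of Procedure \ref{proc} begins by drawing
\[
\nu=\lceil100\eta\kappa\rceil
\]
independent \emph{auxiliary points} from $N(m,H)$. They have no effect on the procedure.

\begin{theorem}\label{thm:null}
Suppose that Assumption \ref{as1} holds, $f(x)\le f(x_1)$, and $e$ is a fixed unit vector. With probability at least $1/2$, Procedure \ref{proc} returns a point or draws an auxiliary point in $Z_e$. In particular, if $x$ is not $(\delta,\eps)$-stationary, then with probability at least $1/2$ it returns a point $y$ with $f(y)\le f(x)-\delta\eps/4$.
\end{theorem}
\begin{proof}
Call iteration $j$ a \emph{hit} if its trial point lies in $S$ or one of its auxiliary points lies in $Z_e$. For the analysis, let an iteration whose trial point $u$ lies in $S$ also perform its update, with $\Pb(v=0\mid u)=w(u)$. A subscript $j$ refers to the state at the start of iteration $j$. Let $\tau$ be the first index $j$ such that $j=J$, or $\lambda_{\max}(H_j)>64$, or iteration $j-1$ was a hit.

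For $j<\tau$, let $\pi_j$ be the conditional probability, given the past, that iteration $j$ is a hit. Then
\[
\pi_j\ge p_j\qquad{\rm and}\qquad\pi_j\ge1-(1-q_j)^\nu\ge\tfrac12\min\{1,\nu q_j\}.
\]
Hence
\[
\eta\min\{1,\ r(32p_j+96\kappa q_j)\}\le\eta\,(32r+2+192r\kappa/\nu)\,\pi_j\le(34\eta+1.92)\,r\pi_j\le2r\pi_j .
\]
Since $\beta r=1/(5\sqrt\Lambda)<0.06$, Lemma \ref{lem:drift} shows that the conditional expected increase of $V$ in iteration $j<\tau$ is at least $2/J-0.06\,\pi_j$. At most one of the iterations $j<\tau$ is a hit, so $\E\sum_{j<\tau}\pi_j\le1$. By Lemma \ref{lem:w}, $V_0=G_0\ge1-6\kappa\rho\sqrt n>0.9$. The increments of $V$ are integrable and $\tau\le J$. Summing them gives
\begin{equation}\label{Vlow}
\E V_\tau\ge0.84+2\,\Pb(\tau=J).
\end{equation}

Next we bound $V_\tau$ from above. One update at most doubles $\lambda_{\max}(H)$, so $\lambda_{\max}(H_\tau)\le128$. Each of the last two terms of \eqref{pot} is then at most $n\alpha\Lambda=\beta\Lambda=0.1$, and $V_\tau\le1.2$. Let $\mathcal O$ be the event $\lambda_{\max}(H_\tau)>64$. On this event, some one-dimensional marginal of $N(m_\tau,H_\tau)$ has standard deviation greater than $8$. Since $w$ vanishes outside the unit ball, $G_\tau\le2/(8\sqrt{2\pi})<0.1$, and so $V_\tau\le0.3$. Therefore
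\[
\E V_\tau\le1.2-0.9\,\Pb(\mathcal O).
\]
Together with \eqref{Vlow}, this gives $\Pb(\mathcal O)+\Pb(\tau=J)\le0.4$. Outside these two events a hit occurs, which proves the first assertion. For the second, take $e$ from Lemma \ref{lem:dir}, so that $Z_e=\emptyset$.
\end{proof}

\section{Global complexity}\label{sec4}

It remains to count the serious steps. All constants in the $O$-notation below are absolute.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as1} and \ref{as2} hold. Put $N=\Delta/(\delta\eps)$ and $\kappa=\max\{1,L/\eps\}$. Algorithm \ref{alg} always stops after
\[
O\Bigl((1+N)\,n^4\ln^5(2n\kappa)\,\ln\frac{2+N}\omega\Bigr)
\]
iterations of Procedure \ref{proc}, each using at most one function value. With probability at least $1-\omega$, its output is $(\delta,\eps)$-stationary.
\end{theorem}
\begin{proof}
Each serious step lowers $f$ by at least $\delta\eps/4$. There are thus at most $1+4N$ stability centers, all in the initial sublevel set. At most $K_kJ$ iterations are spent at $x_k$, which gives the count.

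Suppose that the algorithm reaches a center $x_k$ that is not $(\delta,\eps)$-stationary. By Theorem \ref{thm:null}, the conditional probability that it stops there is at most $2^{-K_k}\le\omega/(k+1)^2$. The sum of these bounds over $k\ge1$ is less than $\omega$.
\end{proof}

\begin{remark}\label{rem:transport}
Stationarity on a manifold is often defined by moving subgradients from $y=R_x(\xi)$ to $x$ with a vector transport $\mathcal T_{x\leftarrow y}$. By the chain rule, $\partial\hat f_x(\xi)\subseteq{\rm D}R_x(\xi)^*\partial f(y)$. Theorem \ref{thm:main} therefore covers this definition with no loss when $\mathcal T_{x\leftarrow y}={\rm D}R_x(\xi)^*$.

For another transport, suppose that $\|\mathcal T_{x\leftarrow y}-{\rm D}R_x(\xi)^*\|\le C\|\xi\|$ for $\|\xi\|\le\delta$, and that the subgradients of $f$ at these points $y$ have norm at most $L_f$. Then the conclusion holds with $\eps+CL_f\delta$ in place of $\eps$. In particular, for fixed $n$, $C$, $L$, $L_f$ and $\Delta$, the order $\tO(\eps^{-2})$ at $\delta=\eps$ is the same for all such transports.
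\end{remark}

\section{Modification with an aggregate subgradient}\label{sec5}

Algorithm \ref{alg} infers stationarity from repeated failure. A bundle method instead exhibits a short convex combination of subgradients, which can be checked. Such a certificate can be produced if $\nabla\hat f_x$ is available at points of differentiability. The \emph{modified algorithm} differs from Algorithm \ref{alg} in three respects.
\begin{itemize}
\item[(i)] The number $K_k$ is replaced by $K_k'=K_k+\lceil n\log_2(5\kappa)\rceil$.
\item[(ii)] The auxiliary points are drawn and stored, but not evaluated. They are discarded at each serious step.
\item[(iii)] When the algorithm stops at $x_k$, it evaluates $\nabla\hat f_{x_k}(\delta u)$ at all stored points with $\|u\|<1$. It returns $x_k$ and the shortest element $\tilde g$ of the convex hull of these gradients, or reports failure if there are no such points.
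\end{itemize}
By Rademacher's theorem, all these gradients exist almost surely. The storage in (ii) means that this variant no longer has restricted memory.

\begin{theorem}\label{thm:cert}
Suppose that Assumptions \ref{as1} and \ref{as2} hold. Put $N=\Delta/(\delta\eps)$ and $\bar K=n\Lambda+\ln((2+N)/\omega)$. The modified algorithm uses
\[
O\bigl((1+N)\,n^4\Lambda^5\bar K\bigr)\ \text{function values}\qquad\text{and}\qquad O\bigl((n^4\Lambda^5+n\Lambda^2\kappa)\,\bar K\bigr)\ \text{gradients}.
\]
With probability at least $1-\omega$, it returns a point $x$ and a vector $\tilde g\in\partial_\delta f(x)$ with $\|\tilde g\|<\eps$.
\end{theorem}
\begin{proof}
Function values are counted as in Theorem \ref{thm:main}. The number of gradients is at most $K_k'J\nu$, where $k$ is the last index. Here $K_k'=O(\bar K)$ and $J\nu\le J+100J\eta\kappa=O(n^4\Lambda^5+n\Lambda^2\kappa)$.

By the usual volume argument, the unit sphere has a $1/(2\kappa)$-net $\mathcal E$ with at most $(1+4\kappa)^n\le(5\kappa)^n$ points. Condition on reaching $x_k$, and fix $e\in\mathcal E$. By Theorem \ref{thm:null}, the probability that all $K_k'$ calls fail without drawing an auxiliary point in $Z_e$ is at most $2^{-K_k'}$. Sum over $e$ and $k$. With probability at least $1-\omega$, the points stored at the final center meet $Z_e$ for every $e\in\mathcal E$.

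Assume this event, and let $d$ be any unit vector. Choose $e\in\mathcal E$ with $\|d-e\|\le1/(2\kappa)$ and a stored point $u\in Z_e$. Since $\|\nabla\varphi(u)\|\le\kappa$, we have $\ip{\nabla\varphi(u)}d>-1$. Thus one of the evaluated gradients $g$ satisfies $\ip gd>-\eps$. If $\|\tilde g\|\ge\eps$, then $d=-\tilde g/\|\tilde g\|$ would satisfy $\ip gd\le-\eps$ for all of them, a contradiction.
\end{proof}

\section{A lower bound in fixed dimension}\label{sec6}

We now show that the factor $\Delta/(\delta\eps)$ cannot be avoided. An oracle is \emph{local} if it gives the same answer at a point for any two functions that agree near that point. An oracle returning the value and the whole Clarke subdifferential is an example.

The hard functions descend along a hidden tube. Let $\ell\ge2$ be an integer. Let $\gamma:\R\to\R^3$ be a continuous path that vanishes on $(-\infty,2]$, is constant on $[\ell+3,\infty)$, and is affine on each interval $[i,i+1]$, $i=2,\dots,\ell+2$, with increment in $\{\pm1/16\}^3$. Then $\|\gamma'\|\le1/8$ almost everywhere. For $(t,u)\in\R\times\R^3$, set $\sigma=\|u-\gamma(t)\|$ and
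\[
F_\gamma(t,u)=-t+D\chi,\qquad D=2\max\{t,0\}+\|u\|,\qquad\chi=\Pi\bigl(\max\{\sigma,\,t-\ell\}-1\bigr).
\]
If $\sigma>2$ or $t>\ell+2$, then $F_\gamma=|t|+\|u\|$. Elsewhere $D=O(\ell)$. It follows that $F_\gamma$ is $O(\ell)$-Lipschitz, $F_\gamma(0,0)=0$ and $F_\gamma\ge-(\ell+2)$.

\begin{lemma}\label{lem:tube}
Every $(1/100,1/3)$-stationary point of $F_\gamma$ satisfies $\ell<t\le\ell+3$ and $\sigma\le3$.
\end{lemma}
\begin{proof}
Let $(t_0,u_0)$ violate these conditions, let $\sigma_0$ be its value of $\sigma$, and let $\mathcal B$ be the open ball of radius $1/50$ about it. We find a direction $d=(d_t,d_u)$ with $\|d\|<3/2$ such that $\ip{\nabla F_\gamma}d\le-1/2$ almost everywhere in $\mathcal B$. Every element of $\partial_{1/100}F_\gamma(t_0,u_0)$ then obeys the same inequality and has norm greater than $1/3$.

In $\mathcal B$, the vector $u-\gamma(t)$ differs from its value at the center by less than $0.03$. If $t_0>\ell$, then $\sigma_0>3$ or $t_0>\ell+3$. In that case $F_\gamma=t+\|u\|$ on $\mathcal B$, and $d=(-1,0)$ works.

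Now let $t_0\le\ell$, so that $\chi=\Pi(\sigma-1)$ on $\mathcal B$. If $\sigma_0\le1/2$, then $F_\gamma=-t$ on $\mathcal B$, and $d=(1,0)$ works. Otherwise, put $\theta=(u-\gamma(t))/\sigma$ and let $\theta_0$ be its value at the center. Then $\ip\theta{\theta_0}\ge0.9$ on $\mathcal B$, and almost everywhere
\begin{equation}\label{dF}
\ip{\nabla F_\gamma}d=-d_t+\chi\Bigl(2\,\one_{t>0}\,d_t+\frac{\ip u{d_u}}{\|u\|}\Bigr)+D\,\one_{1<\sigma<2}\,\ip\theta{d_u-d_t\gamma'(t)} .
\end{equation}
The last term is nonpositive for $d=(\pm1,-\theta_0/4)$ and for $d=(0,-\theta_0)$. Four cases remain.
\begin{itemize}
\item[(a)] If $1/2<\sigma_0\le1.1$, take $d=(1,-\theta_0/4)$. Since $\chi\le0.13$, the value of \eqref{dF} is at most $-1+0.13\cdot2.25<-1/2$.
\item[(b)] If $1.1<\sigma_0<1.9$, take $d=(0,-\theta_0)$. Here $1<\sigma<2$ on $\mathcal B$. At points with $t\le2$ we have $u/\|u\|=\theta$ and $D\ge1$, so the value is at most $-0.9$. At points with $t>2$ we have $D\ge4$, so it is at most $1-3.6$.
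\item[(c)] If $\sigma_0\ge1.9$ and $t_0\le1$, take $d=(0,-\theta_0)$. Here $u/\|u\|=\theta$ and $\chi\ge0.87$, so the value is at most $-0.87\cdot0.9<-1/2$.
\item[(d)] If $\sigma_0\ge1.9$ and $t_0>1$, take $d=(-1,-\theta_0/4)$. The value is at most $1-0.87\cdot1.75<-1/2$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $n\ge4$, $\Delta/(\delta\eps)\ge C$ and $L\ge C\Delta/\delta$. Consider a randomized algorithm that makes at most $Q$ calls to a local oracle. Suppose that, for every $L$-Lipschitz $f:\R^n\to\R$ with $f(0)-\inf f\le\Delta$, it outputs a $(\delta,\eps)$-stationary point with probability at least $1/2$. Then $Q\ge c\Delta/(\delta\eps)$.
\end{theorem}
\begin{proof}
Put $\ell=\lfloor\Delta/(300\delta\eps)\rfloor-2$. For $x\in\R^n$, let $(t,u)$ be the first four coordinates of $x/(100\delta)$, and set $f_\gamma(x)=300\,\delta\eps\,F_\gamma(t,u)$. If $C$ is large enough, every $f_\gamma$ belongs to the stated class. Its $(\delta,\eps)$-stationary points correspond to the $(1/100,1/3)$-stationary points of $F_\gamma$. We regard the output as one more query.

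Choose the increments of $\gamma$ independently and uniformly. Choose $j$ uniformly in $\{2,\dots,\ell\}$. Let $\bar\gamma$ agree with $\gamma$ up to time $j$ and have fresh independent increments afterward. Run the algorithm on $f_\gamma$ and on $f_{\bar\gamma}$ with the same random numbers. Define
\[
Y=\{(t,u):j\le t\le\ell+3,\ \|u-\gamma(t)\|\le3\},
\]
and define $\bar Y$ in the same way from $\bar\gamma$. Let $\mathcal A$ be the event that the run on $f_\gamma$ queries a point of $\bar Y$. Let $\bar{\mathcal A}$ be the event that the run on $f_{\bar\gamma}$ queries a point of $Y$. By symmetry, $\Pb(\mathcal A)=\Pb(\bar{\mathcal A})$.

The two functions agree near every point outside $Y\cup\bar Y$. If neither event occurs, induction on the queries shows that the two runs coincide. Their common output then lies outside $\bar Y$, so by Lemma \ref{lem:tube} it is not stationary for $f_{\bar\gamma}$. Hence $1/2\le2\,\Pb(\mathcal A)$.

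To bound $\Pb(\mathcal A)$, condition on $\gamma$ and on the random numbers of the algorithm. This fixes the at most $Q+1$ queries of the run on $f_\gamma$ and leaves $j$ uniform. Consider a query $(t,u)$ and a value of $j$ with $j\le t\le\ell+3$. Each coordinate of $\bar\gamma(t)$ contains a sum of $i=\lfloor t\rfloor-j$ fresh signs, scaled by $1/16$. This sum takes values spaced $1/8$ apart, each with probability at most $(1+i)^{-1/2}$. An interval of length $6$ contains at most $49$ such values. The three coordinates are independent, so $(t,u)\in\bar Y$ with probability at most $49^3(1+i)^{-3/2}$. Averaging over $j$ and summing over the queries gives
\[
\Pb(\mathcal A)\le\frac{49^3(Q+1)}{\ell-1}\sum_{i\ge0}(1+i)^{-3/2}\le\frac{3\cdot49^3\,(Q+1)}{\ell-1}.
\]
Thus $Q+1\ge(\ell-1)/(12\cdot49^3)$, and the theorem follows for $C$ large enough.
\end{proof}

\begin{remark}
Fix $n\ge4$, and take $N=\Delta/(\delta\eps)$ and $L=C\Delta/\delta$. Then $L/\eps=CN$. By Theorems \ref{thm:main} and \ref{thm:lower}, the randomized oracle complexity lies between $cN$ and $O(N\ln^6N)$. In this regime, access to subgradients can save at most logarithmic factors over function values.
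\end{remark}

\section{Conclusions}\label{sec7}

For a function with $L$-Lipschitz pullbacks, a randomized rank-one variable metric reduces the number of null steps per serious step to a polynomial in $n$ and $\ln(L/\eps)$. This gives Goldstein stationarity in $\tO(n^4(1+\Delta/(\delta\eps)))$ function values, for any retraction and without semismoothness. The exponent of $\Delta/(\delta\eps)$ is optimal for $n\ge4$ among bounds polylogarithmic in $L$. The power $n^4$ is not claimed to be optimal, and the constants in \eqref{par} were chosen for the proof rather than for computation. The best dependence on the dimension remains open.

\begin{thebibliography}{99}\small
\bibitem{Aar} S. Aaronson. Lower bounds for local search by quantum arguments. \emph{SIAM J. Comput.} 35 (2006).
\bibitem{AMS} P.-A. Absil, R. Mahony, R. Sepulchre. \emph{Optimization Algorithms on Matrix Manifolds}. Princeton University Press, 2008.
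\bibitem{AH} D. V. Arnold, N. Hansen. Active covariance matrix adaptation for the (1+1)-CMA-ES. GECCO, 2010.
\bibitem{BM} S. Bubeck, D. Mikulincer. How to trap a gradient flow. COLT, 2020.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184 (2020).
\bibitem{Cla} F. H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{CMO} A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
\bibitem{DDLPY} D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. NeurIPS, 2022.
\bibitem{DGM} M. D\'iaz, B. Grimmer, I. McPherson. Nonsmooth Riemannian optimization with inexact manifold primitives via bundle methods. arXiv:2604.27078, 2026.
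\bibitem{Eld} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23 (2013).
\bibitem{Gol} A. A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Math. Program.} 13 (1977).
\bibitem{GH} P. Grohs, S. Hosseini. $\eps$-subgradient algorithms for locally Lipschitz functions on Riemannian manifolds. \emph{Adv. Comput. Math.} 42 (2016).
\bibitem{HNP} N. Hoseini Monjezi, S. Nobakhtian, M. R. Pouryayevali. A proximal bundle algorithm for nonsmooth optimization on Riemannian manifolds. \emph{IMA J. Numer. Anal.} 43 (2023).
\bibitem{HU} S. Hosseini, A. Uschmajew. A Riemannian gradient sampling algorithm for nonsmooth optimization on manifolds. \emph{SIAM J. Optim.} 27 (2017).
\bibitem{KT} G. Kjellstr\"om, L. Tax\'en. Stochastic optimization in system design. \emph{IEEE Trans. Circuits Syst.} 28 (1981).
\bibitem{KS} G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. \emph{J. Mach. Learn. Res.} 25 (2024).
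\bibitem{LeeV} J. C. H. Lee, P. Valiant. Optimizing star-convex functions. FOCS, 2016.
\bibitem{LV} L. Luk\v san, J. Vl\v cek. Globally convergent variable metric method for convex nonsmooth unconstrained minimization. \emph{J. Optim. Theory Appl.} 102 (1999).
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{SSS} E. Sahinoglu, Y. Sun, S. Shahrampour. Finite-time analysis of stochastic nonconvex nonsmooth optimization on the Riemannian manifolds. NeurIPS, 2025.
\bibitem{TXHJ} C. Tang, S. Xing, W. Huang, J. Jian. A restricted memory quasi-Newton bundle method for nonsmooth optimization on Riemannian manifolds. arXiv:2402.18308, 2024.
\bibitem{TZS} L. Tian, K. Zhou, A. M.-C. So. On the finite-time complexity and practical computation of approximate stationarity concepts of Lipschitz functions. ICML, 2022.
\bibitem{Vav} S. A. Vavasis. Black-box complexity of local minimization. \emph{SIAM J. Optim.} 3 (1993).
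\bibitem{VL} J. Vl\v cek, L. Luk\v san. Globally convergent variable metric method for nonconvex nondifferentiable unconstrained minimization. \emph{J. Optim. Theory Appl.} 111 (2001).
\bibitem{NES} D. Wierstra, T. Schaul, T. Glasmachers, Y. Sun, J. Peters, J. Schmidhuber. Natural evolution strategies. \emph{J. Mach. Learn. Res.} 15 (2014).
\bibitem{ZLJSJ} J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020.
\bibitem{Zha} S. Zhang. Tight bounds for randomized and quantum local search. \emph{SIAM J. Comput.} 39 (2009).
\end{thebibliography}
\end{document}
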